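# Choosing whom to label: minimax rates and efficiency bounds for treatment heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the conditional average treatment effect (CATE) measures how much a treatment's effect differs across individuals. We study inference on this variance when covariates and treatments are recorded for $N$ units and outcomes can be collected for $n$ of them. If the CATE has Hölder smoothness $\gamma<d/4$ and the labeled units are a random sample, no amount of unlabeled data permits root-$n$ estimation. We show that choosing the labeled units removes this barrier. With a known covariate–treatment law, the minimax error over all labeling rules is $n^{-1/2}+N^{-4\gamma/(4\gamma+d)}$. For designs with a small pilot and one main wave, we find the exact efficiency bound away from a sequence of critical pool sizes. An estimator that labels small groups of nearly identical units attains it, needs no convergence rate for the CATE, and gives Wald intervals that remain valid at zero heterogeneity. We also determine, up to constants and for every $n\le N$, the smallest detectable heterogeneity. For large pools it is $(\log n)/n$ with sequential labeling and $(\log n)^2/n$ with a single wave, at every smoothness and dimension.

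## 1 Introduction

The case for personalizing a treatment rests on how much its effect varies. Let $A\in\{0,1\}$ be a treatment, $X\in[0,1]^d$ a covariate vector, $Y=Y(A)$ the outcome, and $\tau(x)=E[Y(1)-Y(0)\mid X=x]$ the CATE. The total treatment heterogeneity (TTH) is $\operatorname{Var}[\tau(X)]$ (Levy et al., 2021; Hines et al., 2022). The explained treatment heterogeneity (ETH) is the variance of the best linear approximation to $\tau$ in a chosen set of covariates.

Outcomes often cost far more than baseline records. Anniwaer and Zhang (2025) therefore develop semi-supervised estimators of both quantities, with labels missing completely at random (MCAR). Two obstacles remain for the TTH. First, their theory needs the centered CATE to be learned faster than $n^{-1/4}$, which over a Hölder ball requires $\gamma>d/2$. Higher-order methods reach $\gamma=d/4$, but below that level quadratic functionals are not root-$n$ estimable even with a known design (Bickel and Ritov, 1988; Robins et al., 2009). Second, their asymptotic variance vanishes under homogeneity, so their limit theorem does not cover the hypothesis tested in their application. Remedies for this degeneracy (Williamson et al., 2023; Sánchez-Becerra, 2023; Yu, 2026) cannot remove the first obstacle.

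An investigator who holds $N$ records and can afford $n$ outcomes can often decide whose outcomes to collect. For regular parameters, this choice improves constants (Hahn et al., 2011; Armstrong, 2022; Zrnic and Candès, 2024; Wang et al., 2026). For estimating a Hölder regression function, it does not improve the rate (Castro et al., 2005). Exact replicates, however, give unbiased estimates of the variance of a conditional mean. This is the basis of pick-freeze and nested simulation methods (Sobol', 1993; Sun et al., 2011), and near neighbors have been used in place of replicates (Broto et al., 2020; Shen et al., 2020). Adaptive replication with an unlimited supply is studied by Jamieson et al. (2016), Lee and Valiant (2021) and Wang et al. (2022). A finite pool offers only approximate replicates, in groups of limited size. To our knowledge, the resulting limits on inference for heterogeneity have not been determined.

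**Main contribution.** Put
$$s=\frac{4\gamma}{4\gamma+d},\qquad \kappa=\max\Big\{1,\frac d{4\gamma}\Big\}.$$
We find the minimax rates for estimation (Theorem 1) and detection (Theorem 4) over all sequential labeling rules. For $\gamma<d/4$ they are as follows.

| Labels and pool size | Estimation error | Smallest detectable TTH |
|---|---|---|
| MCAR, any $N$ | $n^{-s}$ | $n^{-s}$ |
| Chosen, $n\le N\le n^{(1+\kappa)/2}$ | $N^{-s}$ | $N^{-s}$ |
| Chosen, $n^{(1+\kappa)/2}\le N\le n^{\kappa}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Chosen, $N\ge n^\kappa$ | $n^{-1/2}$ | $(nN)^{-s/2}+(\log n)/n$ |

In the root-$n$ range we construct an asymptotically normal estimator (Theorem 2) and prove that its variance is optimal among two-stage designs (Theorem 3). This variance contains a second-order term that stays positive under homogeneity. Finally, heterogeneity that exceeds the detection boundary by a polylogarithmic factor can be estimated with vanishing relative error (Theorem 5). All results also cover the unexplained heterogeneity, TTH minus ETH. None requires smoothness of the baseline outcome regression.

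**Organization.** Section 2 treats estimation and efficiency, Section 3 treats weak heterogeneity, and Section 4 discusses what remains open. Proofs are in the Supplementary Material.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The Hölder norm $\|\cdot\|_{H^\gamma}$ controls derivatives up to order $\lceil\gamma\rceil-1$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder seminorms of the highest ones. A $J$-grid is the partition of $[0,1]^d$ into $J$ equal cubes, called cells. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n$ or $N$.

## 2 Root-$n$ inference for treatment heterogeneity

### 2.1 Labeling designs and the minimax rate

Let $(X_i,A_i,Y_i)_{i\le N}$ be independent with law $P$. The *pool* $(X_i,A_i)_{i\le N}$ is observed, and at most $n$ outcomes may be revealed, where $2\le n\le N$. Let $g(x,a)$ be the density of $(X,A)$, $f$ the density of $X$, $F(Q)=\int_Qf$, and $\pi=g(\cdot,1)/f$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $Y$ given $X=x$ and $A=a$. Under consistency and unconfoundedness, $\tau=\mu_1-\mu_0$.

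**Assumption 1.** For fixed $c_0\in(0,1/2]$ and $\gamma,L>0$, we have $|Y|\le1$, $c_0\le f\le1/c_0$, $c_0\le\pi\le1-c_0$ and $\|\tau\|_{H^\gamma}\le L$.

Let $\mathcal P$ be the class of such laws, and $\mathcal P(g)$ the subclass with a given $g$. Let $W$ consist of an intercept and a fixed, possibly empty, set of coordinates of $X$. Our target is
$$\theta=\min_\beta E[\tau(X)-W^\top\beta]^2=E[h^2(X)],\qquad h=\tau-W^\top\beta^*,$$
where $\beta^*$ is the minimizer. For $W=1$ this is the TTH. In general it is the TTH minus the ETH.

We distinguish four classes of designs, all of which may be randomized.

- A *sequential* design chooses each unit using the pool and all earlier outcomes.
- A *two-stage* design collects a sequential pilot of $o(n)$ labels and then chooses all remaining units at once.
- A *one-wave* design chooses all units before seeing any outcome.
- The *MCAR* design labels the first $n$ units.

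**Theorem 1.** *For all $2\le n\le N$,*
$$\sup_g\ \inf_{\text{sequential designs},\ \hat\theta}\ \sup_{P\in\mathcal P(g)}\{E(\hat\theta-\theta)^2\}^{1/2}\asymp n^{-1/2}+N^{-s}.$$
*A one-wave design attains this rate. Under the MCAR design the rate is $n^{-1/2}+n^{-s}$ for every $N$.*

When $\gamma<d/4$, it follows that $N^{2s}$ well-chosen labels give the same rate as labeling the whole pool. This is a vanishing fraction of $N$.

### 2.2 A grouped semi-supervised estimator

Fix an integer $r\ge2$, write $S=\sigma_0+\sigma_1$, and define
$$N_r=n^{\kappa-(\kappa-1)/r},\qquad v_r=\Big(4h^2S^2+\frac{2S^4}{r-1}\Big)^{1/2},\qquad V_r=\{E\,v_r(X)\}^2.$$
As $r$ grows, $V_r$ decreases to $V_\infty=4\{E[|h|S]\}^2$. A grid needs more than $n^\kappa$ cells to make the bias negligible, and $N_r$ is the pool size at which about $n$ such cells contain $r$ units.

Suppose $N/N_r\to\infty$. Choose nested dyadic grids with $J_0$ coarse cells $B$ and $J$ fine cells $Q$, such that
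$$J_0/n^\kappa\to\infty,\qquad \eta:=(J_0/J)^{1/d}\to0,\qquad N^r/(nJ^{r-1})\to\infty.\tag{1}$$
Split the pool into four parts of size $\lfloor N/4\rfloor$.

**Step 1: Pilot estimation.** From part 1, without labels, compute an estimate $\hat g$, with induced $\hat f,\hat F,\hat\pi$. Label the first $\lceil n^{2/3}\rceil$ units of part 2. From them compute estimates $\hat\mu_a,\hat\sigma_a$ that are constant on coarse cells. Also compute the least-squares coefficient $\hat\beta$ of
$$\hat\varphi=\frac{\{A-\hat\pi(X)\}Y}{\hat\pi(X)\{1-\hat\pi(X)\}}$$
on $W$, projected onto a fixed ball containing every possible $\beta^*$. Set
$$\hat\tau=\hat\mu_1-\hat\mu_0,\qquad \hat h=\hat\tau-W^\top\hat\beta,\qquad \hat S=\hat\sigma_0+\hat\sigma_1,\qquad \hat e_a=\hat\sigma_a/\hat S.$$
Let $\hat v_Q$ be the plug-in value of $v_r$ at the center of $Q$.

**Step 2: Group selection.** With $n_1=n(1-n^{-1/8}-\sqrt\eta)$, put
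$$p_Q=\frac{n_1}{r}\frac{\hat F(Q)\hat v_Q}{\sum_{Q'}\hat F(Q')\hat v_{Q'}},\qquad \nu_Q(x,a)=\frac{\hat f(x)\hat e_a(x)1_Q(x)}{\hat F(Q)}.$$
Let $\lambda_Q\in[0,1]$ solve $e^{-\lambda_Q}\lambda_Q^r/r!=p_Q$. Take a Poisson$(N/8)$ number of units from part 3. Retain each unit at $(x,a)$, $x\in Q$, independently with probability $8\lambda_Q\nu_Q(x,a)/\{N\hat g(x,a)\}$. If exactly $r$ units are retained in $Q$, select them in random order and set $I_Q=1$. Otherwise set $I_Q=0$.

Apply the same sampler to part 4 on the coarse grid, with groups of size two and $p_B=\eta n\hat F(B)$. Then label all selected units. If a Poisson count exceeds its part, or the selection exceeds the budget, abort and return zero.

**Step 3: Estimation.** For each selected unit let $\xi_i=(2A_i-1)\{Y_i-\hat\mu_{A_i}(X_i)\}/\hat e_{A_i}(X_i)$. For the group in a fine cell let
$$U_Q=\frac2r\sum_{i}\hat h(X_i)\xi_i+\frac1{r(r-1)}\sum_{i\ne j}\xi_i\xi_j,\qquad \zeta_Q=\frac{I_Q\hat F(Q)U_Q}{p_Q}.$$
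In a coarse cell, let $E_B$ denote integration against $\hat f1_B/\hat F(B)$, and let $\Pi$ denote averaging over fine cells under this measure. Let $q_B$ be an orthonormal basis of the polynomials of degree less than $\gamma$. With $\tilde q_B=q_B-\Pi q_B$, set
$$\Gamma_B(x,y)=2q_B(x)^\top\tilde q_B(y)-q_B(x)^\top E_B[\tilde q_B\tilde q_B^\top]\,q_B(y).$$
Index the pair selected in $B$ by $B1,B2$. The estimator and its variance estimate are
$$\hat\theta_r=\frac1{\lfloor N/4\rfloor}\sum_{i\in\text{part 3}}\hat h^2(X_i)+\sum_Q\zeta_Q+\frac1{\eta n}\sum_BI_B\Gamma_B(X_{B1},X_{B2})\xi_{B1}\xi_{B2},\qquad \hat V=n\sum_Q\zeta_Q^2.\tag{2}$$
The third term is zero when $\gamma\le1$. For $\gamma>1$ it removes the histogram bias while adding only $o(1/n)$ to the variance.

### 2.3 Theoretical properties

In the next assumption and theorem, $P$ may change with $n$.

**Assumption 2.** For some $c>0$, we have $\sigma_a\ge c$, $c\le\hat\sigma_a\le1$, $|\hat\mu_a|\le1$ and $c\le\hat g\le1/c$. Moreover,
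$$\sum_a\big(\|\hat\mu_a-\mu_a\|+\|\hat\sigma_a-\sigma_a\|\big)=o_p(1),\qquad \|\hat g-g\|\Big(\|\hat g-g\|+\sum_a\|\hat\mu_a-\mu_a\|\Big)=o_p(n^{-1/2}).$$

For fixed $P$, clipped histograms on a dyadic grid with about $n^{1/3}$ cells satisfy the first condition without any smoothness. The second then holds if $\|\hat g-g\|=O_p(n^{-1/2})$, which concerns only unlabeled data. For example, it suffices that $g$ be Hölder of some order $\gamma'>0$ and that $N\ge n^{1+d/(2\gamma')}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $N/N_r\to\infty$. Then*
$$\frac{\sqrt n(\hat\theta_r-\theta)}{\sqrt{V_r}}\xrightarrow{d}N(0,1),\qquad \hat V=V_r+o_p(1).$$
*The variance $V_r$ is bounded away from zero, including when $\theta=0$.*

For $P\in\mathcal P(g)$, let $\mathcal N_\epsilon$ contain the laws in $\mathcal P(g)$ whose conditional outcome density relative to $P$ lies in $[1-\epsilon,1+\epsilon]$. For a given design and estimator, write
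$$\mathcal R_n(\epsilon)=\sup_{P'\in\mathcal N_\epsilon}nE_{P'}\{\hat\theta-\theta(P')\}^2.$$

**Theorem 3.** *Fix $P\in\mathcal P(g)$ with $\|\tau\|_{H^\gamma}<L$ and with $\sigma_0,\sigma_1$ continuous and positive. Let $g$ be known, and fix $r\ge2$.*

*(a) Suppose $N/N_{r+1}\to0$. For every $\epsilon>0$, all two-stage designs and estimators satisfy $\liminf_n\mathcal R_n(\epsilon)\ge V_r$. All sequential designs and estimators satisfy $\liminf_n\mathcal R_n(\epsilon)\ge V_r/3$.*

*(b) For any pool sizes and every $\epsilon>0$, all sequential designs and estimators satisfy $\liminf_n\mathcal R_n(\epsilon)\ge V_\infty$.*

*(c) If $N/N_r\to\infty$, then $\hat\theta_r$ with $\hat g=g$ and histogram pilots satisfies $\lim_{\epsilon\downarrow0}\limsup_n\mathcal R_n(\epsilon)\le V_r$.*

Thus the local minimax variance of two-stage designs is exactly $V_r$ whenever $N_r\ll N\ll N_{r+1}$. If $N\gg N_r$ for every $r$, the optimal value is $V_\infty$, even among sequential designs.

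**Remark 1 (Comparison with random labeling).** With correct outcome models and $n/N\to0$, the TTH variance of Anniwaer and Zhang (2025) tends to
$$4E\Big[h^2\Big\{\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}\Big\}\Big].$$
By Cauchy–Schwarz this is at least $V_\infty$. So with a large enough pool, dropping their CATE rate condition costs no precision. For a Lipschitz CATE in dimension eight, MCAR labeling is limited to error $n^{-1/3}$. Chosen labels give $n^{-1/2}$ once $N\gtrsim n^{3/2}$, and the optimal variance drops each time $N$ passes $n^{2-1/r}$.

## 3 Weak treatment heterogeneity

### 3.1 The detection boundary

When $\theta$ is small, larger groups can give errors far below $n^{-1/2}$. But a design with few large groups may miss a small subpopulation with a strong effect. The next theorem resolves this trade-off. Define
$$t^*=\frac{\log n}n+N^{-s}+\min\{n^{-1/2},(nN)^{-s/2}\}.$$
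Fix $\alpha\in(0,1/4]$. Let $\pi$ be known, as in a trial, while $f$ is unknown and need not be smooth. Say that a design and test *detect $t$* if both error probabilities for $\theta=0$ against $\theta\ge t$ are at most $\alpha$, uniformly over laws in $\mathcal P$ with this $\pi$.

**Theorem 4.** *There are $c,C>0$ such that the following hold for all $2\le n\le N$.*

*(a) For every $\pi$, some sequential design and test detect $Ct^*$. For $\pi\equiv1/2$, none detect $ct^*$.*

*(b) For one-wave designs, the same holds with $t^*$ replaced by $t^*+(\log n)^2/n$.*

*(c) For the MCAR design, the same holds with $t^*$ replaced by $n^{-s}$.*

The optimal test combines a grouped quadratic statistic, which finds diffuse heterogeneity, with short random walks, which search for concentrated heterogeneity. The proof also allows an independent estimate $\hat\pi$ whose supremum-norm error is at most a constant times the square root of the stated boundary.

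### 3.2 Estimation near the boundary

**Theorem 5.** *Let $g$ be known. There are a one-wave design and an estimator such that, for every $P\in\mathcal P(g)$,*
$$\{E(\hat\theta-\theta)^2\}^{1/2}\lesssim \sqrt{\theta/n}\,\log n+t^*(\log n)^2.$$
*Conversely, for uniform $g$ and every $t\in(0,1]$, all sequential designs and estimators satisfy*
$$\sup_{P\in\mathcal P(g):\,\theta\le t}\{E(\hat\theta-\theta)^2\}^{1/2}\gtrsim\min\big\{t,\ \sqrt{t/n}+t^*/\log n\big\}.$$

**Remark 2 (The explained fraction).** Apply Theorem 5 once with $W=1$ and once with the working model. This gives a consistent estimate of the ratio ETH/TTH whenever the TTH is of larger order than $t^*(\log n)^2$.

## 4 Discussion

Unlabeled records help to measure heterogeneity mainly by supplying approximate replicates, which random labeling seldom uses. The theorems above give the value of this resource at each pool size. They also show that the required pools are large when $d/\gamma$ is large, and that no design avoids this.

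We have not found the efficiency constant when $N\asymp N_r$. For fully sequential designs and $N_r\ll N\ll N_{r+1}$, we locate it only between $\max(V_\infty,V_r/3)$ and $V_r$. The bounds in Theorem 5 differ by logarithmic factors. Finally, the estimation results need $g$ to be known or accurately learned from the pool, whereas the detection result needs this only for $\pi$.

# Supplementary Material

## A Auxiliary Lemmas

We analyze Poisson samples as if their part of the pool were unlimited. The actual and idealized procedures agree outside an event of probability $Ce^{-cN}$. Since $\theta\le4$, an abort adds at most 16 times its probability to the mean squared error. In upper bounds we may assume that $n$ is large, by increasing the constants.

**Lemma 1.** *Fix $\hat\pi$ bounded away from zero and one, and compute $\hat\beta$ as in Step 1 from $k$ independent labeled units. Then $|E(\hat\varphi\mid X)-\tau|\lesssim|\hat\pi-\pi|$ and*
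$$(E|\hat\beta-\beta^*|^4)^{1/4}\lesssim k^{-1/2}+\|\hat\pi-\pi\|,\qquad 0\le\int(\tau-W^\top\hat\beta)^2f-\theta\lesssim|\hat\beta-\beta^*|^2.$$

**Lemma 2.** *The sampler of Step 2 is well defined if $\max_Qp_Q\le c\min\{1,(N/J)^r\}$ for a small constant $c$. Given the pilot estimates, different cells are independent. Let $E_\nu$ denote expectation for $r$ independent units with $(X,A)\sim\nu_Q$ and the true outcome law. For any bounded function $U$ of the selected group,*
$$E[I_QU]=p_QE_\nu[\Lambda_QU].$$
*Here $\Lambda_Q$ depends only on the covariates and treatments, is bounded by a constant, and satisfies $E_\nu(\Lambda_Q-1)^2\lesssim\int(\hat g-g)^2\,d\nu_Q$.*

**Lemma 3.** *(a) We have $\sup|q_B|\lesssim1$ and $\sup|\Gamma_B|\lesssim\eta$. If $\delta$ has bounded $H^\gamma$ norm on $B$, then*
$$0\le E_B\delta^2-E_B(\Pi\delta)^2-(E_B\otimes E_B)[\Gamma_B(x,y)\delta(x)\delta(y)]\lesssim J_0^{-2\gamma/d}.$$
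*(b) Let $k_0$ be a sufficiently large fixed integer, and let $J^{1/d}$ be a multiple of $k_0$. If $\|u\|_{H^\gamma}\lesssim1$, then*
$$J^{-1}\sum_Q\{E[u(X)\mid X\in Q]\}^2\ge c\|u\|^2-CJ^{-2\gamma/d}.$$

Part (b) is a weighted form of a known fact about histogram tests; see Arias-Castro et al. (2018). For $t\in(0,1]$, put $J(t)=(k_0\lceil t^{-1/(2\gamma)}\rceil)^d$. Then $J(t)^{-2\gamma/d}\asymp t$ and $t^2/J(t)\asymp t^{2/s}$.

**Lemma 4.** *Suppose requests are sent to cells independently of each other and of the pool, each cell having probability at most $C/J$. The requests have fixed sizes, each at most $\bar k$, with total $k_{\rm tot}$. One part of the pool can serve them with distinct units except with probability*
$$Je^{-cN/J}+J(Ck_{\rm tot}/N)^{cN/(J\bar k)}.$$
*Outside this event, the units served coincide with independent draws from $P(\cdot\mid X\in Q)$ for the requested cells $Q$.*

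The lower bounds on rates use random bumps, as in Ingster and Suslina (2003). Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and orthogonal to affine functions. Let $\psi_Q$ be its translate and dilate to $Q$. Take $\pi=1/2$, $Y\in\{-1,1\}$ and $Z=(2A-1)Y$, with
$$E[Z\mid X,A]=\frac{\tau(X)}2=a\sum_Q\omega_Q\psi_Q(X),\qquad \omega_Q\in\{-1,0,1\}.\tag{S1}$$
The Hölder constraint holds if $a\le cJ^{-\gamma/d}$, and we always take $a\le1/2$. If $f$ is constant on cells, then $h=\tau$ and
$$\theta=4a^2\|\psi\|^2\sum_QF(Q)\omega_Q^2.$$
Let $K_Q$ and $n_Q$ count the pool units and the labels in $Q$. Let $P_0$ be the law of all observations, including the design's randomization, when $\tau=0$.

**Lemma 5.** *Condition on the pool. Let $P_1$ be the mixture in which the $\omega_Q$ are independent fair signs on a set $\mathcal S$ of cells and zero elsewhere. For every sequential design,*
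$$\mathrm{KL}(P_0\|P_1)\lesssim a^4\sum_{Q\in\mathcal S}(K_Q-1)_+E_0n_Q.$$

**Lemma 6.** *Let $f=1$ and $0<t\le(\log n)^2/n$. Fix $\delta>0$ with $\delta(1+3\gamma/d)<1/2$, and take $J\asymp n^{3\delta}$. For integers $j$ with $n^\delta\le4^j\le n^{2\delta}$, let $P_j$ be the mixture (S1) with $a_j^2=4^jt$ and independent symmetric $\omega_Q$ that are nonzero with probability $\varepsilon_j=4^{-j}$. For large $n$:*

*(a) every sequential design has $\min_j\mathrm{KL}(P_0\|P_j)\lesssim nt/\log n$;*

*(b) every one-wave design has $\min_j\mathrm{TV}(P_0,P_j)\lesssim nt/(\log n)^2+o(1)$.*

## B Proof of Lemmas

**Proof of Lemma 1.** The first claim follows from
$$E(\hat\varphi\mid X)=\frac{\pi\mu_1}{\hat\pi}-\frac{(1-\pi)\mu_0}{1-\hat\pi}.$$
The empirical Gram matrix of $W$ has smallest eigenvalue at least $c$, except with probability $Ce^{-ck}$. On that event, $|\hat\beta-\beta^*|$ is at most a constant times the norm of the average of $W(\hat\varphi-W^\top\beta^*)$. These vectors are bounded and have mean $O(\|\hat\pi-\pi\|)$. Off that event, the projection keeps $\hat\beta$ bounded. The last claim follows from $E[hW]=0$. ∎

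**Proof of Lemma 2.** We have $\lambda_Q\le(e\,r!\,p_Q)^{1/r}$ and $\nu_Q\lesssim J$, so the retention probabilities are at most one. Put $\rho=g/\hat g$. The retained units form a Poisson process with intensity $\lambda_Q\rho\,\nu_Q$ on $Q\times\{0,1\}$. This gives independence, and the identity holds with
$$\Lambda_Q=\exp\Big\{\lambda_Q\int(1-\rho)\,d\nu_Q\Big\}\prod_{i=1}^r\rho(X_i,A_i).$$
Since $\rho$ is bounded and $\lambda_Q\le1$, we have $|\Lambda_Q-1|\lesssim\int|\rho-1|\,d\nu_Q+\sum_i|\rho(X_i,A_i)-1|$. ∎

**Proof of Lemma 3.** (a) Rescale $B$ to the unit cube. The weight is bounded above and below, so equivalence of norms on polynomials bounds $q_B$ and its gradient. Fine cells now have side $\eta$, and hence $|\tilde q_B|\lesssim\eta$.

Let $p=E_B[\delta q_B]^\top q_B$ be the polynomial projection of $\delta$. The double integral equals $2E_B[\delta(p-\Pi p)]-E_B(p-\Pi p)^2$. The expression to be bounded therefore equals $E_B\{(I-\Pi)(\delta-p)\}^2$. This is at most $E_B(\delta-p)^2\lesssim J_0^{-2\gamma/d}$, by Taylor's theorem.

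(b) Group the cells into cubic blocks of $k_0^d$ cells. On each block, $u$ is uniformly within $CJ^{-\gamma/d}$ of a polynomial $p$ of degree less than $\gamma$. By equivalence of norms, the oscillation of $p$ on a cell is at most $C'/k_0$ times its root mean square on the block, where $C'$ does not depend on $k_0$. For $k_0\ge2C'$, the weighted cell averages of $p$ thus keep at least half of that root mean square. Apply the triangle inequality, square, and sum over blocks. ∎

**Proof of Lemma 4.** By the binomial lower tail bound, all cells hold at least $x=cN/J$ units except with probability $Je^{-c'N/J}$. The demand in a cell is a sum of independent variables in $[0,\bar k]$ with mean $m\le Ck_{\rm tot}/J$. By Chernoff's bound it exceeds $x$ with probability at most $(em/x)^{x/\bar k}$. For the last claim, generate the units in each cell as an initial segment of an infinite independent sequence, and serve requests from disjoint segments. ∎

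**Proof of Lemma 5.** For $Q\in\mathcal S$, let $\ell_{Q,k}$ be the sum of $Z_i\operatorname{artanh}\{a\psi_Q(X_i)\}$ over the first $\min(k,n_Q)$ labels in $Q$. After $k$ labels in $Q$, the posterior mean of $\omega_Q$ is $\tanh\ell_{Q,k}$. The next label there has predictive mean $m=a\psi_Q\tanh\ell_{Q,k}$. It contributes $-\frac12\log(1-m^2)\le a^2\ell_{Q,k}^2$ to the divergence. By the chain rule,
$$\mathrm{KL}(P_0\|P_1)\le a^2\sum_{Q\in\mathcal S}\sum_{k=1}^{K_Q-1}E_0\ell_{Q,k}^2.$$
Under $P_0$, each $\ell_{Q,k}$ is a sum of martingale differences bounded by $2a$. Hence $E_0\ell_{Q,k}^2\le4a^2E_0n_Q$. ∎

**Proof of Lemma 6.** Put $\mathcal L_Q^\pm=\prod_i\{1\pm a_j\psi_Q(X_i)Z_i\}$, with the product over labels in $Q$, and $\mathcal L_Q=(\mathcal L_Q^++\mathcal L_Q^-)/2$. Then
$$\frac{dP_j}{dP_0}=\prod_Q\{1+\varepsilon_j(\mathcal L_Q-1)\}.$$
As labels accumulate, $\mathcal L_Q$ is a positive $P_0$-martingale with mean one.

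(a) With $G(x)=x-\log(1+x)$, we have $\mathrm{KL}(P_0\|P_j)=\sum_QE_0G\{\varepsilon_j(\mathcal L_Q-1)\}$. On $[-1/2,\infty)$, the function $G$ is 1-Lipschitz and $G(x)\le x^2$.

Let $M_Q$ be the running sum of $\psi_Q(X_i)Z_i$, and let $M_Q^*$ be its largest absolute value. Neither depends on $j$. Let $\mathcal L_Q^\circ$ be $\mathcal L_Q$ stopped when $|M_Q|$ first reaches $1/a_j$. Up to and including that time, $\mathcal L_Q^\pm\le e^{a_j|M_Q|}\le e^2$. Orthogonality of increments and optional stopping give
$$E_0(\mathcal L_Q^\circ-1)^2\le e^4a_j^2E_0n_Q,\qquad E_0|\mathcal L_Q-\mathcal L_Q^\circ|\le2e^2P_0(M_Q^*\ge1/a_j).$$
Since $\varepsilon_ja_j^2=t$,
$$\mathrm{KL}(P_0\|P_j)\lesssim\varepsilon_jtn+t\sum_Qa_j^{-2}P_0(M_Q^*\ge1/a_j).$$
A geometric sum gives $\sum_ja_j^{-2}1\{M_Q^*\ge1/a_j\}\le\frac43(M_Q^*)^2$, and Doob's inequality gives $E_0(M_Q^*)^2\le4E_0n_Q$. Thus $\sum_j\mathrm{KL}(P_0\|P_j)\lesssim nt$. The number of indices $j$ is of order $\log n$.

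(b) Condition on the pool and the selected units. Call $Q$ heavy for $j$ if $a_j^2n_Q>(\delta/2)\log n$. Setting $\omega_Q=0$ on heavy cells changes $P_j$ in total variation by at most $\varepsilon_j\#\{\text{heavy cells}\}$. By a geometric sum, these bounds total $O(nt/\log n)$ over $j$.

For the other cells, $E_0\mathcal L_Q^2\le e^{a_j^2n_Q}\le1+a_j^2n_Qn^{\delta/2}$. The modified mixture therefore has
$$\log(1+\chi^2)\le\varepsilon_jtn^{1+\delta/2}\le n^{-\delta/2}(\log n)^2=o(1).$$
Average over $j$ and over the conditioning. ∎

## C Proof of the main results

### Proof of Theorem 1

*Upper bound.* Take $\hat g=g$, compute $\hat\beta$ from $\lfloor n/4\rfloor$ labels in one part of the pool, and condition on it. On a $J$-grid, let $q_Q$ be an orthonormal basis of the polynomials of degree less than $\gamma$ under $P(\cdot\mid X\in Q)$. Put
$$\Psi=(\hat\varphi-W^\top\hat\beta)\,q_Q(X),\qquad c_Q=E[\Psi\mid X\in Q].$$
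The vector $\Psi$ is bounded. By Pythagoras' and Taylor's theorems,
$$0\le\int(\tau-W^\top\hat\beta)^2f-\sum_QF(Q)|c_Q|^2\lesssim J^{-2\gamma/d}.\tag{S2}$$

Take $m=\min\{n,N^{2/(1+\kappa)}\}$ and $J\asymp m^\kappa$. On another part, run the sampler with $r=2$, $\hat e_1=\pi$, $\hat e_0=1-\pi$ and $p_Q=cmF(Q)$. It is well defined for small $c$, because $m/J\lesssim\min\{1,(N/J)^2\}$. The selection uses no outcomes, and it exceeds $n/2$ labels with probability at most $e^{-c'n}$.

By Lemma 2, the estimator $\sum_QI_QF(Q)\Psi_{Q1}^\top\Psi_{Q2}/p_Q$ has mean $\sum_QF(Q)|c_Q|^2$ and variance $O(1/m)$. By (S2) and Lemma 1, its root mean squared error is $O(m^{-1/2})=O(n^{-1/2}+N^{-s})$. Running the procedure within the first $n$ units gives the MCAR bound.

*Lower bound.* Take $f=1$. First use (S1) with $J=1$, $\omega=1$ and the two amplitudes $c\sqrt t$ and $c\sqrt t-c\min(\sqrt t,n^{-1/2})$. By the chain rule, the divergence is $O(c^2)$ for every design. Le Cam's two-point bound gives, for $t\le1$,
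$$\sup_{\theta\le t}\{E(\hat\theta-\theta)^2\}^{1/2}\gtrsim\min\{t,\sqrt{t/n}\}.\tag{S3}$$
Taking $t=1$ gives $n^{-1/2}$.

Next take $t=N^{-s}$, $J=J(t)$, $a=c\sqrt t$ and random signs on all cells. Since $n_Q\le K_Q$ and $E\sum_QK_Q(K_Q-1)\le N^2/J$, Lemma 5 bounds the divergence by $Cc^4t^2N^2/J\lesssim c^4$. Every alternative has $\theta\asymp a^2$, which gives the bound $N^{-s}$. Under MCAR, apply this argument to the first $n$ units and treat the other records as external randomization. ∎

### Proof of Theorem 2

Condition on parts 1 and 2. Write $\delta=\tau-\hat\tau$, $\Delta_g=\|\hat g-g\|$ and $\Delta_\mu=\sum_a\|\hat\mu_a-\mu_a\|$.

*Step 1: Feasibility.* The $\hat v_Q$ are bounded above and below, so $p_Q\asymp n/J$. By (1), this is $o(\min\{1,(N/J)^r\})$. Also $N/J\gg(n/J)^{1/r}\ge(n/J)^{1/2}$, so $N^2\gg nJ\ge nJ_0$. Hence Lemma 2 applies on both grids.

The expected number of selected units is at most $n_1(1+C\Delta_g)+C\eta n$. Assumption 2 gives $\Delta_g\le n^{-1/4}$ with probability tending to one. On that event, at least $n^{7/8}/2$ labels remain after subtracting this mean and the pilot from the budget. Bernstein's inequality bounds the abort probability by $C\exp(-cn^{3/4})$.

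*Step 2: Bias.* Under $E_\nu$ we have $E_\nu[\xi_i\mid X_i]=\delta(X_i)$. If all factors $\Lambda$ were one, Lemma 3(a) would show that the last two terms of $\hat\theta_r$ in (2) have total mean
$$\int(2\hat h\delta+\delta^2)\hat f+O(J_0^{-2\gamma/d}).$$
Replacing $\hat f$ by $f$ costs $O(\Delta_g\Delta_\mu)$.

Given the covariates and treatments of a group, the means of $U_Q$ and $\Gamma_B\xi_{B1}\xi_{B2}$ are bounded by $C\sum_i|\mu_{A_i}-\hat\mu_{A_i}|(X_i)$. By Lemma 2 and Cauchy–Schwarz, restoring the factors $\Lambda$ also costs $O(\Delta_g\Delta_\mu)$. The first term of $\hat\theta_r$ has mean $\int\hat h^2f$. Since $\hat h+\delta=\tau-W^\top\hat\beta$, Lemma 1 bounds the conditional bias by
$$C\big(J_0^{-2\gamma/d}+\Delta_g\Delta_\mu+|\hat\beta-\beta^*|^2\big)=o_p(n^{-1/2}).\tag{S4}$$

*Step 3: Variance.* The first and third terms of $\hat\theta_r$ have conditional variances $O(1/N)$ and $O(\eta/n)$. Both are $o(1/n)$.

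In a fine cell, write $\delta_Q=E_\nu\xi_1$ and $\bar S_Q^2=E_\nu\xi_1^2$. The latter is the cell average of $\sum_a\{\sigma_a^2+(\mu_a-\hat\mu_a)^2\}/\hat e_a$. Because $\sum_a\hat\sigma_a^2/\hat e_a=\hat S^2$, Assumption 2 gives
$$\sum_Q\hat F(Q)\big(|\delta_Q|+|\bar S_Q^2-\hat S_Q^2|\big)=o_p(1),$$
where $\hat S_Q$ is the value of $\hat S$ on $Q$. Replace $\hat h$ by its value at the center of $Q$ and expand $U_Q^2$. Every term in which some $\xi_i$ appears exactly once has mean $O(|\delta_Q|)$. Therefore
$$rE_\nu U_Q^2=\hat v_Q^2+O\big(|\delta_Q|+|\bar S_Q^2-\hat S_Q^2|+J^{-1/d}\big).$$
Lemma 2 and the definition of $p_Q$ now give
$$n\sum_QE\zeta_Q^2=\frac n{n_1}\Big\{\sum_Q\hat F(Q)\hat v_Q\Big\}^2+o_p(1)=V_r+o_p(1).$$
Moreover, $n\sum_Q(E\zeta_Q)^2\lesssim n/J\to0$.

*Step 4: Limit law.* The $\zeta_Q$ are conditionally independent and bounded by $C/n$. Also $V_r\ge2(ES^2)^2/(r-1)$, which is bounded away from zero. The Lindeberg theorem, applied conditionally, and (S4) give asymptotic normality. Finally, $\hat V$ has conditional mean $V_r+o_p(1)$ and conditional variance at most $Cn^{-2}\sum_Qp_Q=O(1/n)$. ∎

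### Proof of Theorem 3

*Step 1: A least favorable mixture.* The condition in (a) forces $\kappa=d/(4\gamma)>1$. Choose continuous $u,w$ such that $Su$ and $Sw$ are polynomials and
$$u^2+(r-1)w^4/2\le1\quad\text{everywhere}.\tag{S5}$$
Choose a smooth $\chi$, compactly supported in $(0,1)^d$, with $0\le\chi\le1$, and let $\chi_Q$ be its translate and dilate to $Q$. Put
$$D=E[2hSu+\|\chi\|^2S^2w^2].$$
The continuous functions $u=2hS/v_r$ and $w^2=2S^2/\{(r-1)v_r\}$ give equality in (S5), and they satisfy $2hSu+S^2w^2=v_r$. By shrinking them slightly and using uniform polynomial approximation, we can make $D$ arbitrarily close to $\sqrt{V_r}$.

Let $z=(2A-1)\{Y-\mu_A(X)\}/\sigma_A(X)$. Under $P$ it is bounded, with conditional mean zero and variance one. Fix $H>0$. For $\vartheta\in[1,1+H]$ and independent fair signs $\omega_Q$, multiply the conditional outcome law by $1+b(X)z$, where
$$b=\vartheta n^{-1/2}u+\sqrt\vartheta\,n^{-1/4}w\sum_Q\omega_Q\chi_Q.$$
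This changes $\tau$ to $\tau+Sb$. Take $J=\lfloor cn^{1/(4\gamma)}\rfloor^d\asymp n^\kappa$. Then $\|Sb\|_{H^\gamma}\le Cc^\gamma+o(1)$. For small $c$ and large $n$, all these laws lie in $\mathcal N_\epsilon$.

The perturbed target equals $\theta(P)+2E[hSb]+E(Sb)^2$, minus the squared norm of the projection of $Sb$ on $W$. The integral of the random part of $b$ against a bounded function has fourth moment $O(n^{-1}J^{-2})$. Also $\sum_Q\chi_Q^2$ converges weakly to the constant $\|\chi\|^2$. Hence
$$\theta(\vartheta,\omega)=\theta(P)+\vartheta Dn^{-1/2}+o(n^{-1/2})\tag{S6}$$
in mean square over $\omega$, uniformly in $\vartheta$.

*Step 2: Information under an arbitrary design.* Integrate out $\omega$. For a label $i$ in cell $Q$, write $u_i=u(X_i)$ and $w_i=w(X_i)\chi_Q(X_i)$. Write $j\prec i$ if $j$ is an earlier label in the same cell. Given the past, the outcome has density $1+m_iz_i$ relative to $P$, where
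$$m_i=\frac{\vartheta u_i}{\sqrt n}+\frac{\sqrt\vartheta\,w_i}{n^{1/4}}\tanh\ell_i,\qquad \ell_i=\sum_{j\prec i}\operatorname{artanh}\frac{\sqrt\vartheta\,n^{-1/4}w_jz_j}{1+\vartheta n^{-1/2}u_jz_j}.$$
The selection rule does not depend on $\vartheta$, and the conditional scores are martingale differences. The Fisher information is therefore
$$I(\vartheta)=\{1+o(1)\}\,E\sum_i(\partial_\vartheta m_i)^2.$$
We have $|\ell_i|+|\partial_\vartheta\ell_i|\lesssim K_Qn^{-1/4}$, so $\sqrt n|\partial_\vartheta m_i|\lesssim K_Q$. Since $N/J\to0$, cells with $K_Q>r$ contribute at most
$$\frac Cn\,E\sum_QK_Q^31\{K_Q>r\}\lesssim\frac Jn\Big(\frac NJ\Big)^{r+1}\asymp\Big(\frac N{N_{r+1}}\Big)^{r+1}\to0.$$
In the remaining cells, Taylor expansion gives, uniformly,
$$\sqrt n\,\partial_\vartheta m_i=u_i+w_iM_i+o(1),\qquad M_i=\sum_{j\prec i}w_jz_j.$$

*Step 3: Two-stage designs.* Among cells with $K_Q\le r$, those touched by the pilot contain $o(n)$ labels and contribute $o(1)$. For the others, condition on the pool, the pilot and the second-wave selection, and fix an order of the selected units. Then $Ez_j=o(1)$ and $Ez_jz_l=1\{j=l\}+o(1)$ within each cell. Up to $o(n_Q)$, the expected sum of $(u_i+w_iM_i)^2$ over the cell is
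$$\sum_iu_i^2+\sum_{j\prec i}w_i^2w_j^2\le\sum_i\Big\{u_i^2+\frac{r-1}2w_i^4\Big\}\le n_Q.$$
Thus $I(\vartheta)\le1+o(1)$ uniformly in $\vartheta$.

*Step 4: Sequential designs.* Use $(u_i+w_iM_i)^2\le3u_i^2+\frac32w_i^2M_i^2$. Condition on the pool, and consider a cell with $K_Q\le r$. Let $M_{Q,k}$ be the sum of $w_jz_j$ over its first $\min(k,n_Q)$ labels. Then
$$\sum_{i\in Q}w_i^2M_i^2\le\Big(\sup_Qw^2\Big)\sum_{k=1}^{r-1}M_{Q,k}^2.$$
These partial sums are bounded. Given the past, each $z_j$ has mean $o(1)$ and second moment $1+o(1)$. Hence $EM_{Q,k}^2\le E\sum_{j\in Q}\{w_j^2+o(1)\}$, where the sum is over labels. Uniform continuity of $w$ and (S5) give $I(\vartheta)\le3+o(1)$.

*Step 5: Conclusion of (a) and (b).* Put a squared-cosine prior on $[1,1+H]$; its information is $C/H^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\vartheta$ below by $\{\sup_\vartheta I(\vartheta)+C/H^2\}^{-1}$. Apply it to $\sqrt n\{\hat\theta-\theta(P)\}/D$ and use (S6). Letting $n\to\infty$, then $H\to\infty$, then $D\to\sqrt{V_r}$ proves (a).

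For (b), assume $V_\infty>0$ and take $w=0$, $|u|\le1$. No grid is needed, and $I(\vartheta)\le1+o(1)$ for every design and pool size. Let $u$ approach $\operatorname{sign}(h)$ in $L^1$, so that $D\to\sqrt{V_\infty}$.

*Step 6: Proof of (c).* Take any $\epsilon_n\to0$ and $P_n\in\mathcal N_{\epsilon_n}$, and clip $\hat\sigma_a$ at a positive level below $\min_{a,x}\sigma_a(x)$. The first two conditional moments under $P_n$ converge uniformly to those under $P$. The histograms have sampling variance $O(n^{-1/3})$, and their bias vanishes in $L^2$ by martingale convergence. So Assumption 2 holds, and $V_r(P_n)\to V_r(P)$.

With $\hat g=g$, Lemma 1 shows that (S4) is $o(n^{-1/2})$ in mean square. The conditional variance times $n$ is bounded and converges in probability to $V_r(P)$. Aborts have probability $o(1/n)$. Hence $nE_{P_n}\{\hat\theta_r-\theta(P_n)\}^2\to V_r(P)$. Since the sequence was arbitrary, a diagonal argument proves (c). ∎

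### Proof of Theorem 4

*Step 1: Reduction for the upper bounds.* Let $t=t^*$ in (a) and $t=t^*+(\log n)^2/n$ in (b). Put $J=J(t)$ and $\lambda=N/J$. The definition of $t$, together with $t\lesssim n^{-s}$, gives
$$nt\ge\log n,\qquad J\lambda^2t^2\gtrsim1,\qquad n(1+\lambda)t^2\gtrsim1,\qquad n^2t^2\lesssim J,\qquad Nt\ge n^{1-s}.\tag{S7}$$
Let $\sup|\hat\pi-\pi|\lesssim\sqrt t$. Compute $\hat\beta$ from $\lfloor n/4\rfloor$ labels in one part of the pool, and condition on it. Put $\Phi=\hat\varphi-W^\top\hat\beta$, so that $|\Phi|\le H$ for a known constant $H$, and put $u_Q=E[\Phi\mid X\in Q]$.

Under the null, Lemma 1 gives $\max_Q|u_Q|\le C_1\sqrt t$ with probability at least $1-\alpha/4$. We work on this event when bounding the size. Under any law, Lemmas 1 and 3(b) give
$$J^{-1}\sum_Qu_Q^2\ge c\theta-Ct.\tag{S8}$$
We use two tests on separate parts of the pool, each with budget $n/4$, and reject if either rejects.

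*Step 2: Diffuse heterogeneity.* Put $m=\min(t^{-2},n^2t^2)$ and $R=\max\{2,\lfloor c/(nt^2)\rfloor\}$. By (S7),
$$m\to\infty,\qquad mR\lesssim n,\qquad mR^2t^2\asymp1,\qquad Rt\lesssim1,\qquad m\lesssim J\min(1,\lambda^2).$$
Take a Poisson$(N/8)$ sample. For small $c$, either $R=2$ or $R$ is at most half of every expected cell count. Each cell therefore holds at least $R$ units with probability of order $\min(1,\lambda^2)$.

Select each such cell independently with probability $c'm/\{J\min(1,\lambda^2)\}$, and label $R$ of its units at random. The selection indicators $I_Q$ are independent with means of order $m/J$. For small $c'$, with probability $1-o(1)$, the budget is respected and $\sum_QI_Q\lesssim m$. If the selection exceeds the budget, this test takes no labels and accepts.

Let $T$ be the sum, over selected cells, of the average of $\Phi_i\Phi_j$ over distinct labels in the cell. Let $G=\sum_QI_Qu_Q^2$. Given the selection, $T$ has mean $G$ and variance at most
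$$C\Big(\frac GR+\frac{\sum_QI_Q}{R^2}\Big)\lesssim mt\,(G+mt).$$
Under the null, $G\lesssim mt$. So for large $C_2$, rejecting when $T>C_2mt$ has size at most $\alpha/4+o(1)$. For large $C_3$, the test rejects with conditional probability at least $1-\alpha/4$ whenever $G\ge C_3mt$.

Put $b=C_*mt$, with $C_*$ fixed in Step 3. Split the left side of (S8) as $D_1+D_2$, according to whether $u_Q^2\le b$ or $u_Q^2>b$. The part of $G$ from cells with $u_Q^2\le b$ has mean of order $mD_1$ and variance $O(bmD_1)$. If $D_1/t$ exceeds a large constant, Chebyshev's inequality gives $G\ge C_3mt$ with probability at least $1-\alpha/4$.

*Step 3: Concentrated heterogeneity.* If $b\ge H^2$, then $D_2=0$ and no second test is needed. Otherwise $m=n^2t^2$ and $t\lesssim n^{-2/3}$, so (S7) gives $\lambda\gtrsim1/(nt^2)\gtrsim n^{1/3}$.

Consider the $O(\log n)$ scales $a_j=H2^{-j}$, $j\ge1$, with $a_j^2\ge b/4$. Note that $\min_ja_j^2/t\to\infty$. At scale $j$, start $m_j=\lceil c''a_j^2/t\rceil$ walks. Each walk draws a uniform cell and a fair sign $\varsigma$, and reserves $k_j=\lceil C_4(\log n)/a_j^2\rceil$ units in that cell. It labels them one at a time and accumulates the increments $\varsigma\Phi_i-a_j/2$. It dies when the sum reaches $-1/a_j$ or below, and survives if this does not happen within $k_j$ steps. Reject if a walk survives or if the walks would exceed their budget.

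We first check that the reservations can be served. By (S7),
$$\max_jk_j\lesssim\frac{\log n}{C_*n^2t^3}\lesssim\frac\lambda{C_*},\qquad \sum_jm_jk_j\lesssim\frac{c''(\log n)^2}t\le c''Nn^{s-1}(\log n)^2.$$
Since $J$ is polynomial in $n$, Lemma 4 gives failure probability $o(1)$ for large $C_*$. We may thus treat the walks as independent.

Under the null, the increments have mean at most $-a_j/4$. By Hoeffding's inequality, a walk survives with probability at most $n^{-2}$ for large $C_4$, and there are $O(n)$ walks. By Wald's identity, a walk uses $O(a_j^{-2})$ labels in expectation. The expected total is $O(c''(\log n)/t)=O(c''n)$. For small $c''$, the budget is exceeded with probability at most $\alpha/4$.

If $\varsigma u_Q\ge a_j$, Hoeffding's lemma shows that $\exp(-a_jH^{-2}\times\text{current sum})$ is a supermartingale. Such a walk dies with probability at most $e^{-1/H^2}$. Every cell with $u_Q^2>b$ has a scale with $a_j\le|u_Q|\le2a_j$. So the probability that no walk survives is at most
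$$\exp\Big(-c\sum_j\frac{m_j}J\,\#\{Q:|u_Q|\ge a_j\}\Big)\le\exp(-cD_2/t).$$

If $\theta\ge Ct$ with $C$ large, then (S8) makes $D_1/t$ or $D_2/t$ large. Both errors of the combined test are then at most $3\alpha/4+o(1)$. This proves the upper bound in (a). In (b), all reserved units fit within the budget for small $c''$, so they can be labeled at once. For (c), apply (a) within the first $n$ units.

*Step 4: The polynomial lower bound.* Let
$$t_1=\max\big[N^{-s},\ \min\{n^{-1/2},(nN)^{-s/2}\}\big],\qquad J=J(t_1),\qquad a=c\sqrt{t_1}.$$
Checking each term of the maximum gives
$$t_1^2\min\{N^2/J,\ n(1+N/J)\}\lesssim1.\tag{S9}$$
A design can seek out unusually crowded cells. To prevent this from helping, we place the signal only where the density is low.

Draw independent weights $w_Q$, uniform on $\{1,2\}$. Generate a Poisson pool with covariate intensity $C_5Nw_Q$ on $Q$ and fair treatments. For large $C_5$, it contains at least $N$ units with probability at least $0.99$. A random $N$-subset is then an independent sample from the density $w_Q/(J^{-1}\sum_{Q'}w_{Q'})\in[1/2,2]$. It therefore suffices to treat the Poisson pool.

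Under the null take $\tau=0$. Under the alternative use (S1), with fair signs where $w_Q=1$ and zero elsewhere. For large $k_0$, we have $\theta\gtrsim a^2$ with prior probability at least $0.99$. With $\lambda'=C_5N/J$,
$$P(w_Q=1\mid\text{pool})=\frac1{1+2^{K_Q}e^{-\lambda'}},\qquad \sup_{k\ge0}\frac k{1+2^ke^{-\lambda'}}\lesssim1+\lambda'.$$
Under the null, $n_Q$ is independent of the weights given the pool. Apply Lemma 5 given the weights and the pool, and then average. The divergence is at most
$$Ca^4E_0\sum_Q\frac{(K_Q-1)_+\,n_Q}{1+2^{K_Q}e^{-\lambda'}}\lesssim a^4\min\{N^2/J,\ n(1+N/J)\}\lesssim c^4.$$
For small $c$, Pinsker's inequality shows that the two errors of any test sum to more than $1/2$. So a small multiple of $t_1$ cannot be detected.

*Step 5: The remaining lower bounds.* Apply Lemma 6 with $t=c(\log n)/n$ for sequential designs, and with $t=c(\log n)^2/n$ for one-wave designs. The choice of $\delta$ ensures $a_j=o(J^{-\gamma/d})$, so the alternatives belong to $\mathcal P$. Since $J\varepsilon_j\gtrsim n^\delta$, they have $\theta\gtrsim t$ with prior probability tending to one. For small $c$, some $P_j$ is within $1/10$ of $P_0$ in total variation. Bounded $n$ is covered by the two laws used for (S3), with $t=1/n$. Finally, the MCAR mixture in the proof of Theorem 1 gives the lower bound in (c). ∎

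### Proof of Theorem 5

*Upper bound.* Put $R=1/\{n(t^*)^2\}$. If $R\le(\log n)^4$, Theorem 1 already gives the claim. Otherwise take $J=J(t^*)$. By (S7), $N/J\gtrsim R$ and $R\le n/(\log n)^2$. Use $\hat\beta$, $\Psi$ and $c_Q$ from the proof of Theorem 1, and let $k$ be the largest integer with $2^k\le cR/(\log n)^2$.

For a cell $Q$ and $0\le i<k$, screen $i$ averages $\lceil C2^i\log n\rceil$ fresh copies of $\Psi$. It fires if the average has norm above $2^{-i/2}$. Let $\ell$ be the first screen that fires, with $\ell=k$ if none does.

A level-$j$ trial, for $0\le j\le k$, draws $Q$ with probability $F(Q)$ and runs all screens up to index $\min(j,k-1)$. It also takes two independent averages $\bar\Psi_1,\bar\Psi_2$, each of $2^j$ further copies, and records $1\{\ell=j\}\bar\Psi_1^\top\bar\Psi_2$. Run $m_j=\lfloor cn/\{2^j(\log n)^2\}\rfloor$ trials at level $j$. The estimator is the sum of the level averages.

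The units required do not depend on outcomes. Their total is $O(cn)$, and each trial needs $O(cN/(J\log n))$ of them. For small $c$, the budget is respected, and by Lemma 4 the pool fails to supply them with probability $O(n^{-2})$. In that case we abort.

The idealized estimator has conditional mean $\sum_QF(Q)|c_Q|^2$. For large $C$, Hoeffding's inequality shows that, except with probability $n^{-4}$, every screen $i$ in a trial has average within $2^{-i/2}/2$ of $c_Q$. On that event, $\ell=j$ implies $|c_Q|^2\lesssim2^{-j}$. If $j<k$, it also implies $|c_Q|^2\gtrsim2^{-j}$. Since $E[(\bar\Psi_1^\top\bar\Psi_2)^2\mid Q]\le(|c_Q|^2+C2^{-j})^2$, a level-$j$ record has conditional second moment at most
$$C\big[2^{-j}|c_Q|^2P(\ell=j\mid Q)+4^{-k}1\{j=k\}+n^{-4}\big].$$
Average over $Q$, divide by $m_j$, and sum over $j$. The conditional variance is at most
$$C\frac{(\log n)^2}n\Big\{\sum_QF(Q)|c_Q|^2+2^{-k}\Big\}+Cn^{-3}.$$
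Now $2^{-k}\asymp n(t^*)^2(\log n)^2$. Together with (S2) and Lemma 1, this proves the upper bound.

*Lower bound.* In view of (S3), it remains to prove the bound $\min(t,t_1/\log n)$ when $t_1\ge1/n$, with $t_1$ as in (S9). Take $f=1$, $J=J(t_1)$, $a^2=c\min(t,t_1/\log n)$ and fair signs on all cells. Jensen's inequality gives
$$\exp\big(E\max_QK_Q\big)\le J\exp\{(e-1)N/J\},$$
so $E\max_QK_Q\lesssim N/J+\log n$. By Lemma 5 and (S9), the divergence is at most
$$Ca^4\min\{N^2/J,\ n(N/J+\log n)\}\lesssim c^2.$$
For small $c$, all alternatives have $\theta\asymp a^2$ and $\theta\le t$. Le Cam's bound completes the proof. ∎
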